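# Fixed Mutation Schemes on the Sphere Function

Claude

*Autonomous unpublished manuscript*

## The Optimal Order of the Convergence Time at High Precision

**Abstract**

The mutation operator of the Breeder Genetic Algorithm (BGA) draws its steps from one fixed distribution. This paper determines how fast such an operator can be. The setting is a population of size one on the sphere function in $n$ variables, with a uniformly random start in a cube and exact real arithmetic. Let $L=\ln(1/\epsilon)$. The BGA model and later rigorous analyses give order $nL^2$ iterations for a small precision $\epsilon$. For every $n\ge34$ and all $\epsilon$ below a threshold depending on $n$, we construct a fixed distribution which succeeds with probability close to one in $O(nL^2/\ln^2L)$ iterations. This order is optimal. In every dimension, and for all $\epsilon$ below an absolute constant, every fixed distribution needs $\Omega(nL^2/\ln^2L)$ iterations to succeed with probability $1/2$. The constants in both bounds are absolute. The construction is not intended for practical use.

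## 1 Introduction

Mühlenbein & Schlierkamp-Voosen (1993) proposed a mutation scheme which needs no adaptation. It changes about one variable at a time, by a step taken from a list of powers of two. Their Theorems 4 and 7 give a relative progress of $c/n$ per trial and hence, by an approximate argument, $(n/c)\ln(\|x_0\|/\epsilon)$ iterations for precision $\epsilon$. The number $c$ is inversely proportional to the length of the list. This length has to grow like $L=\ln(1/\epsilon)$, so the resulting order is $nL^2$.

The square has reappeared in later work. Dietzfelbinger, Rowe, Wegener & Woelfel (2010) proved that $\Theta(L^2)$ is the optimal expected time among all fixed distributions, for a one-dimensional process in which overshooting steps are rejected. Dietzfelbinger & Woelfel (2014) proved an $\Omega(L^2)$ bound for greedy routing in higher-dimensional grids with isotropic distributions and the Manhattan distance. Doerr, Doerr & Kötzing (2016) obtained $\Theta(n\log r(\log n+\log r))$ for harmonic mutation on $\{0,\dots,r-1\}^n$. Golovin et al. (2020) use a fixed list of radii for convex functions. Step-size adaptation achieves order $nL$ on the sphere (Jägersküpper, 2007), but then the distribution changes during the run. We know of no fixed scheme which improves on $nL^2$.

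Two questions are studied here, for a single individual on the sphere function with a uniformly random start.

- Can a fixed mutation scheme be faster than $nL^2$?
- What is the best order, if all distributions on $\mathbb R^n$ are admitted?

For $n\ge34$ and sufficiently small $\epsilon$ the first answer is yes, and the second is $nL^2/\ln^2L$. The gain comes from the selection rule. Whether a step is accepted depends on the current point. The point can therefore store a program, and the program can choose which steps will be accepted next.

Several tools are borrowed. The lower bound combines Maurey's sampling idea (Pisier, 1981) with a coding argument in the spirit of Radhakrishnan (1997). Fournier & Teytaud (2011) used the VC dimension for lower bounds on evolution strategies. The weights in section 4 are Riesz products. That unions of simple sets can be richer than expected by a logarithmic factor is known from Eisenstat & Angluin (2007) and Csikós, Mustafa & Kupavskii (2019). Storing stacks in real numbers goes back to Moore (1990) and Siegelmann & Sontag (1995).

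Section 2 defines the process and states the main theorem. The lower bound is proved in section 3. Section 4 solves a combinatorial game which produces the logarithmic gain. The new mutation scheme is built in section 5, and its convergence time is computed in section 6.

## 2 A formal description of the problem

A search is specified by a triple $(n,\epsilon,\mu)$. Here $\mu$ is a probability distribution on $\mathbb R^n$, the *mutation scheme*. It may depend on $n$ and $\epsilon$, but it does not change during the run.

The initial point $x_0$ is uniform on $[-1,1]^n$. In each iteration an independent step $z$ is drawn from $\mu$. It is accepted, so that $x$ becomes $x+z$, exactly if

$$\Delta(x,z):=\|x+z\|^2-\|x\|^2=2\langle x,z\rangle+\|z\|^2\le0. \tag{1}$$

The point after $T$ iterations is $x_T$.

**Theorem 1** *There are absolute constants $c_0,C_0,\epsilon_1>0$ with the following properties.*

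*(a) Let $n\ge1$ and $\epsilon\le\epsilon_1$. For every $\mu$ and every $T\le c_0\,nL^2/\ln^2L$,*
$$\Pr(\|x_T\|\le\epsilon)<1/2 .$$

*(b) Let $n\ge34$, $\eta>0$ and $\epsilon\le\epsilon_0(n,\eta)$. There is a $\mu$ such that for every $T\ge C_0\,nL^2/\ln^2L$,*
$$\Pr(\|x_T\|\le\epsilon)\ge1-\eta .$$

**Remark:** For comparison, change one random variable by $\pm2^{-l}$, with $l$ uniform on $\{0,\dots,K\}$. If $|x_i|\ge2^{-K}$, one of these steps removes three quarters of $x_i^2$. So $\|x\|^2$ falls in expectation by at least $3(\|x\|^2-n4^{-K})/(8n(K+1))$. With $K=\Theta(L)$ and $\epsilon\le1/n$ this is the known bound $O(nL^2)$.

## 3 The limit for all fixed schemes

The final point depends on the set of accepted steps, but not on their order. We bound the information which this set can carry about $x_0$.

**Selection from a random stream**

Let $k,K$ be positive integers and $M=kK$. The items $1,\dots,M$ arrive at independent exponential times $t_i$ of rate $1/k$. Let $X$ be a random variable independent of these times, and let $\mathcal A$ be a family of sets of items. At each time $s\in[0,1]$ a set $A_s\in\mathcal A$ is determined by $X$ and the arrivals before $s$. Put
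$$S=\{i:t_i\le1,\ i\in A_{t_i}\}.$$

**Theorem 2** *Let $q$ be a bounded positive function with $E\,q(X,S_0)\le1$ for every fixed set $S_0$. Then*
$$E\ln q(X,S)\le4k\ln|\mathcal A|+\frac Kk(5+3\ln k). \tag{2}$$

**Proof:** Let $\Pi$ be an independent Poisson process of rate $k$ on $[0,1]$. A *record* is a family $(B_r)_{r\in\Pi}$ of members of $\mathcal A$. For a record put
$$N_i(s)=1+\#\{r\in\Pi:r>s,\ i\in B_r\}.$$
The true record is $B_r=A_r$. Write
$$\chi_i(s)=1[i\in A_s],\qquad u_i(s)=k\int_s^1\chi_i,\qquad \psi(u)=\min(1,1/u).$$
Given $X$ and the arrival times, the variable $N_i(s)-1$ of the true record is Poisson with mean $u=u_i(s)$. The conditional mean of $1/N_i(s)$ is therefore $(1-e^{-u})/u$. This lies between $(1-1/e)\psi(u)$ and $\psi(u)$.

Fix $\Pi$, a record and $X$. For bounded predictable rates $h_i(s)\ge0$ the likelihood ratio
$$\Lambda=\prod_{t_i\le1}kh_i(t_i)\cdot\exp\Big(-\sum_i\int_0^{t_i\wedge1}(h_i-1/k)\Big)$$
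has mean at most 1. We use this twice.

First take $h_i=(1+\chi_i/N_i)/k$. Average $\Lambda$ over all $|\mathcal A|^{|\Pi|}$ records, keep only the true one, and apply Jensen's inequality. Since $\int_0^1\chi_i\psi(u_i)\le(1+\ln k)/k$, this gives
$$E\sum_{i\in S}\ln\Big(1+\frac1{N_i(t_i)}\Big)\le k\ln|\mathcal A|+\frac Kk(1+\ln k).$$
With $\ln(1+1/N)\ge(\ln2)/N$ we get
$$E\sum_{i\in S}\psi(u_i(t_i))\le3k\ln|\mathcal A|+\frac{3K}k(1+\ln k). \tag{3}$$

Next choose a record uniformly. Then choose a set $S_0$ by including each $i$ independently with odds $N_i(0)/k^2$. Take $h_i=k\chi_i/N_i$ for $i\in S_0$ and $h_i=(1-\chi_i)/k$ otherwise. The average of $q(X,S_0)\Lambda$ over these choices has mean at most 1. Keep only the true record and $S_0=S$. Jensen's inequality and $\ln(1+y)\le y$ give
$$0\ge E\ln q(X,S)-k\ln|\mathcal A|+E\sum_{i\in S}D_i+\sum_iE\Big(\frac1k\int_0^{t_i\wedge1}\chi_i-\frac{N_i(0)}{k^2}\Big), \tag{4}$$
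where
$$D_i=\ln N_i(0)-\ln N_i(t_i)-k\int_0^{t_i}\frac{\chi_i}{N_i}.$$

Each term of the last sum in (4) is at least $-2/k^2$, because $EN_i(0)=1+Eu_i(0)$ and $\Pr(t_i\le1)\le1/k$.

For $i\in S$ put $u=u_i(t_i)$ and $u'=u_i(0)$. Given $X$ and the arrival times, Jensen's inequality bounds the mean of $D_i$ from below by
$$-\ln\psi(u')-\ln(1+u)-\int_u^{u'}\psi\ \ge\ -\ln\big((1+u)\psi(u)\big)-(1-u)_+\ \ge\ -\psi(u).$$
Inserting this and (3) into (4) proves (2). ∎

**Application to mutation**

**Theorem 3** *For every $\mu$, every $\epsilon<1$ and every $T\ge d:=n+1$,*
$$\Pr(\|x_T\|\le\epsilon)=O\Big(\frac{\sqrt{dT}\,\ln(eT/d)}{nL}\Big),$$
*with an absolute constant.*

**Proof:** Take $K=2T$ and $k=\lceil\sqrt{T/d}\rceil$. Give the items independent steps $z_i$ with law $\mu$. Run the search on the first $T$ arrivals and accept nothing afterwards. The number of arrivals in $[0,1]$ is binomial with mean at least $T$. It is therefore at least $T$ with probability at least $1/2$, independently of $x_0$ and of the sequence of steps.

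Condition on the $z_i$. By (1), the acceptable steps at any point form a ball. Balls have VC dimension $d$ (Dudley, 1979). A family of VC dimension $d$ has at most $(eM/d)^d$ traces on $M\ge d$ points (Sauer, 1972). Hence we may take $|\mathcal A|\le1+(eM/d)^d$.

A ball of radius $\epsilon$ contains $x_0$ with probability at most $\epsilon^n$. So Theorem 2 applies to $X=x_0$ and
$$q(x,S)=\tfrac12\Big(1+\epsilon^{-n}\,1\big[\|x+\textstyle\sum_{i\in S}z_i\|\le\epsilon\big]\Big).$$
After averaging over the $z_i$, the left side of (2) is at least $\frac12nL\Pr(\|x_T\|\le\epsilon)-\ln2$. The right side is $O(\sqrt{dT}\ln(eT/d))$. ∎

For $T=\lceil c_0nL^2/\ln^2L\rceil$ and large $L$ the bound is $O(\sqrt{c_0})$. The norm never increases, so Theorem 1(a) follows.

**Remark:** The probability of the ball is also at most $(3\epsilon/\sqrt n)^n$. Thus $L$ may be replaced by $\ln(\sqrt n/(3\epsilon))$. At fixed precision, a single individual with a random start and a fixed scheme needs $\Omega(n\ln^2n/(\ln\ln n)^2)$ iterations. An $n\ln n$ law cannot hold for all $n$ in this setting.

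## 4 Collecting a sum from segments

Let $R\ge3$ be odd. Put $N=R^{24}$, $D=R^6$ and $\Gamma=\{1,\dots,R^{12}\}^2$. Fix a bijection $\iota:\Gamma\to\{0,\dots,N-1\}$. A *segment* of length $k$ is a set
$$\ell=\{p\in\mathbb Z^2:\ kl<p_1\le k(l+1),\ \ p_2=r_1p_1+r_0\}\subseteq\Gamma, \tag{5}$$
with integers $l,r_0$ and slope $1\le r_1\le D$. Single points are segments. They are counted once for each slope.

Consider the following game. In each round a player names a segment $\ell$ and a sign $s$, and pays $1/|\ell|$. A uniformly random point $p\in\ell$ is revealed, and the player receives $sR^{\iota(p)}$.

**Theorem 4** *For every integer $|\tau|\le R^N/2$ there is a randomized strategy which receives a total of exactly $\tau$, at expected cost $O(N)$. It always ends after $N^{O(1)}$ rounds. It runs in time $N^{O(1)}$, given samples from explicitly listed rational distributions.*

Naming only single points would cost order $NR$.

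**Proof:** Choose $\tau_1$ uniformly among the integers of $(-R^N/2,R^N/2)$. Choose $\tau_2\equiv\tau-\tau_1\pmod{R^N}$ in the same range. The rest is $0$ or $\pm R^N$ and is collected with $R$ single points. Each of $\tau_1,\tau_2$ has independent uniform digits $c_p$ in base $R$, with $|c_p|<R/2$. It therefore suffices to collect such a random vector $c\in\mathbb Z^\Gamma$, when a round delivers $se_p$.

*The strategy.* The outstanding vector is kept in the form $c+f$, with $f=0$ at first. Let $V$ be the power of two in $[R^2,2R^2)$, and let $\lambda=\lfloor\ln R\rfloor$. There is one phase for each $v=V,V/2,\dots,1$.

At the start of a phase, every entry with $|c_p|>v$ is moved from $c$ to $f$. Then put
$$u=\frac cv,\qquad \bar u=\frac1N\sum_pu_p^2,\qquad k=\Big\lfloor\frac\lambda{\max(\bar u,1/v)}\Big\rfloor,\qquad \nu(p,s)=\frac{1+su_p}{2N}.$$
These stay fixed for $vN$ rounds. In each round the player names a sign and a segment of length $k$ with probability proportional to
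$$w(\ell,s)=\prod_{p\in\ell}(1+su_p),$$
or uniformly if all weights vanish.

Let $\nu'$ be the law of the delivered pair $(p,s)$. By a maximal coupling the player generates a pair $(p',s')$ with law $\nu$. It differs from $(p,s)$ with probability $d_{TV}(\nu,\nu')$. The player subtracts $s'e_{p'}$ from $c$ and adds $s'e_{p'}-se_p$ to $f$.

After the last phase, $c+f$ is collected with single points, at cost $\|c+f\|_1$. The bounds on rounds and running time are clear.

*The vector $c$.* Within a phase the pairs $(p',s')$ are independent with law $\nu$. The law of $c$ therefore remains invariant under permutations and sign changes of its entries.

Given the start of phase $v$, the value of $c_p$ at its end has mean zero. It is a sum of independent centered terms, bounded by 2, with total variance at most $v$. Its fourth moment is thus at most $3v^2+4v$. So at the start of every phase $v$,
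$$Ec_p^2\le2v,\qquad Ec_p^4\le20v^2 .$$
The expected amount moved from $c_p$ to $f$ is at most $20/v$. The sum over all phases is at most 40. At the very end $E|c_p|\le1$.

Furthermore $E\bar u\le2/v$ and $1/k\le2(\bar u+1/v)/\lambda$. A phase has expected cost at most $6N/\lambda$, and there are $O(\lambda)$ phases.

*The coupling errors.* It remains to show that there are $O(N)$ of them in expectation. Condition on the multiset of the $|u_p|$. This fixes $k\le2R^3$. The arrangement of the $|u_p|$ is uniform, and the signs are independent and fair. Put
$$Y(p,s)=\frac1D\sum_{\ell\ni p}\ \prod_{p''\in\ell\setminus\{p\}}(1+su_{p''}).$$
Then $\nu'$ is proportional to $\nu Y$, and so $d_{TV}(\nu,\nu')\le\|\nu Y-\nu\|_1$.

All points, apart from a fraction $3kD/R^{12}=O(R^{-3})$, lie on exactly $D$ segments. These segments meet only in $p$. Given the arrangement, the $D$ products are independent, with mean 1 and second moment $\prod(1+u_{p''}^2)$. By Maclaurin's inequality, the average of this second moment over arrangements is at most $(1+\bar u)^{k-1}\le R$. Hence
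$$E|Y-1|\le(R/D)^{1/2}=R^{-5/2}.$$
At the other points $E|Y-1|\le2$.

Since $\nu\le1/N$, we get $E\,d_{TV}(\nu,\nu')=O(R^{-5/2})$. The phases have at most $4R^2N$ rounds in all, and each coupling error adds at most 2 to $\|f\|_1$. ∎

## 5 A mutation scheme which computes

We construct a scheme for one block of $m$ variables, $34\le m\le67$. The scheme first brings the block close to a known point. There the accepted steps execute a program. The program repeatedly measures the deviation from the known point and removes it by playing the game of section 4. Finally two large steps remove the known part.

### 5.1 Scales and coordinates

All limits refer to $L\to\infty$. Let $R$ be the largest odd integer not exceeding $L^\gamma$, and let $N=R^{24}$. We write $\mathrm{poly}(N)$ for $N^{O(1)}$ with an exponent independent of $\gamma$. The absolute constant $\gamma>0$ is chosen so small that every $\mathrm{poly}(N)$ below is at most $L^{1/10}$. Note that $\ln L\le N$.

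Let $B$ be the power of two in $[L,2L)$. Put
$$\rho=B^{11},\qquad H=B^{12},\qquad W=B^{20},\qquad q=B^{-3},$$
$$b=\lfloor\tfrac N2\log_2R\rfloor,\qquad J=\lceil2L/b\rceil,\qquad \delta=2^{-P},\qquad \sigma_j=\delta\,2^{-b(j-1)}.$$
The integer $P=\mathrm{poly}(N)$ is fixed in 5.4.

We rescale the block so that its start is uniform on $[-U,U]^m$, where $U=40W/\beta$. The constant $\beta\in(0,1)$ is fixed in section 6.

Three coordinates are called $g,h,h'$. The coordinate $g$ serves as an energy store. The other coordinates form a vector $y$, which contains

- the *control* $C\in\mathbb R^2\times\mathbb R^2$,
- four *stacks*: input, memory and two work stacks,
- the *registers* $a,\theta\in\mathbb R$ and $v\in\mathbb R^{21}$.

This uses 34 coordinates. Any further coordinates of $y$ are idle.

The preparation will end at $We_g+\zeta$ with $\|\zeta\|_\infty\le\delta$. From then on we write $x=X+\zeta$. Each step has a *nominal part*, which is added to $X$, and possibly a *fine part*, which is added to $\zeta$. Fine parts have length at most $\delta R^N$. We follow only the first $L^2/2$ iterations of the block, so
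$$\|\zeta\|\le\delta L^2R^N. \tag{6}$$

While the program runs, the coordinates of $X$ will satisfy
$$W-2B^4\le g\le W,\quad h=H,\quad h'=0,\quad \text{stacks and registers are }O(B^8), \tag{7}$$
and $C$ will be one of the points $C_\alpha$ defined next. The only exception is a short-lived *marker* of size $1/W$ on one coordinate.

### 5.2 Internal steps

The program has at most $B$ states. Each state $\alpha$ gets a point $C_\alpha$ of norm $\rho$ in the nonnegative quadrant of one of the two control planes. Points in the same plane are at least $\rho/B$ apart. The states *wait* and *resume* have the points $(\rho,0,0,0)$ and $(0,0,\rho,0)$.

A *transition* from $\alpha$ to $\alpha'$ is a step with control component $C_{\alpha'}-C_\alpha$. The two states always lie in different planes. This component contributes to (1)

- $0$, if $C=C_\alpha$;
- $\|C-C_\alpha\|^2\ge B^{20}$, if $C$ is another point of the same plane;
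- at least $2\rho^2$, if $C$ is a point of the other plane or $C=0$.

A stack of capacity $K$ which holds the word $s_1,\dots,s_l\in\{\pm1\}$ has the value $\sum_{i\le l}s_i4^{i-K}$. There are two kinds of internal transitions.

- **Powered transitions.** These subtract $q$ from $g$ and add a prescribed vector of length $O(B^8)$ to the stacks and registers. They may also remove a marker, or subtract a further amount of at most $B^2q$ from $g$.
- **Pops.** A pop at height $l$ is a pair of transitions from the same state to two different states. They add $-4^{l-K}$ and $+4^{l-K}$ to a stack.

**Theorem 5** *Assume (6), (7) and $P\ge10(K+N^2)$ for all capacities $K$. A transition which does not start in the current state is rejected. A powered transition from the current state is accepted. Of a pop at the current height, only the transition which removes the top digit is accepted. If a marker is present, the last statement still holds for the top seven digits of a full stack.*

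**Proof:** In a wrong state the control contributes at least $B^{20}$ to (1), and everything else contributes $O(B^{19})$.

In the right state a powered transition gains $2gq\ge B^{17}$, while the stacks and registers cost $O(B^{16})$.

A stack of height $l$ differs from $s_l4^{l-K}$ by less than $4^{l-K}/3$. The nominal value of (1) is therefore at most $-16^{l-K}/3$ for the correct half of a pop. For the other half it is at least $16^{l-K}$. The deviation $\zeta$ changes these values by $O(\rho\|\zeta\|)=o(16^{-K})$. A marker changes them by $O(\rho/W)=o(1)$. ∎

The first two statements, and their proof, also apply to the tick defined next. The first applies to all external steps.

### 5.3 External steps

All external steps are transitions from *wait* to *resume*. Each writes a word of $O(\ln L)$ digits, which identifies the step and fills the empty input stack. For $\lambda\in\mathbb Z^5$ let $\phi(\lambda)\in\mathbb Z^{21}$ list the monomials of degree at most two.

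- **Corrections.** There is one for each $1\le j\le J$, $1\le i\le m$, $p\in\Gamma$ and $s=\pm1$. It adds $\phi(j,i,p_1,p_2,s)$ to $v$. Its fine part is $s\sigma_{j+1}R^{\iota(p)}e_i$.
- **Probes.** There is one for each $1\le j\le J$ and $0\le i\le m$. It adds $\phi(j,0,0,0,0)$ to $v$ and 1 to $a$. For $i\ge1$ it also adds the marker $\omega_ie_i$. Here $\omega_i=1/W$, except that $\omega_i=1$ for the coordinate $a$. Its nominal part is called $w_{j,i}$. Its fine part is $4\rho\sigma_je_\theta$.
- **The tick.** This is a powered transition which does nothing else.

The top seven digits of the word name the marker, or its absence. The remaining digits are the same for all probes with the same $j$.

Let $F$ be an integer polynomial of degree two in five variables, with coefficients at most $B^3$ in absolute value. To *load* $F$ means to set $v$ to $B^5$ times its coefficient vector. Suppose that $F$ is loaded and $a=O(B^4)$. In the state *wait*, a correction or probe which adds $\phi(\lambda)$ then has
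$$\Delta=2B^5F(\lambda)+O(B^4). \tag{8}$$

### 5.4 The program

The *controller* is a randomized algorithm with $\mathrm{poly}(N)$ bits of memory. It is specified in section 6. After each external step it reads the input word and updates its memory in time $\mathrm{poly}(N)$. The new memory determines the next values of $v,\theta,a$, also in time $\mathrm{poly}(N)$. These values are dyadic numbers with $\mathrm{poly}(N)$ digits.

Such computations are performed by Boolean circuits of size $\mathrm{poly}(N)$. Theorem 5 lets us run a circuit as follows.

- To apply a gate, move the bits of one work stack to the other, one at a time. Keep the two arguments in the state, move the bits back, and push the result.
- To obtain a fair random bit, use two equally likely powered transitions from one state.
- To change a register, add or subtract one binary digit at a time. A powered transition is used even if the digit is zero.

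Each position in the program needs $O(1)$ states. The stack heights and the number of powered transitions depend only on the position. An idle powered transition repairs the parity of the planes where necessary.

One *cycle* leads from *resume* to *wait*:

1. Pop the top seven input digits, remove the marker, and push these digits onto a work stack.
2. Move the rest of the input and the memory to the work stacks.
3. Compute the present register contents from the old memory and the input, and subtract them.
4. Compute the new memory and set the registers.
5. Store the memory and empty the work stacks.

The number of powered transitions in a cycle is constant. It is supplied as data in the initial memory, where its value does not affect the shape of the program. The controller also sees every tick. It can therefore count all powered transitions, and it knows $X$ exactly in the state *wait*.

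An initial segment of the program begins in a state *start*. It writes the initial memory and an input word and enters *resume*.

When the controller has finished, the program branches to a final segment. This empties all stacks and registers. It lowers $g$ to $g_f=W-B^4-B^2q$, one binary digit at a time; its own number of powered transitions is again supplied as data. It ends in a state *halt*, at the fixed nominal point
$$X_f=g_fe_g+He_h+C_{halt}.$$

We now choose $P=\mathrm{poly}(N)$ larger than the number of states and internal transitions, and at least $10(K+N^2)$ for all capacities $K$. The controller will compute in units of $\sigma_j$, so the program does not depend on $P$.

### 5.5 The distribution

Put $\kappa=P^{-3}$ and $\Omega=(\|X_f\|^2-1)^{1/2}$. Table 1 defines the scheme. A total probability is shared equally within its row. All remaining probability goes to the zero step.

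| Name | Steps | Probability |
|---|---|---|
| corrections | see 5.3 | $1/4$ in total |
| probes and tick | see 5.3 | $1/4$ in total |
| sign steps | $-se_g$ or $-se_h$, with $s$ uniform on $[0,2U]$; replaced by 0 if $s<\beta U$ | $1/4$ in total |
| first ladder | $2^l(\pm e_i+\kappa e_g)$, $i$ a coordinate of $y$, $-2P\le l\le P$ | $P^{-1}$ in total |
| reset | $-3We_g$ | $P^{-1}$ |
| pump | $We_g+(W/10)e_h$ | $P^{-11}$ |
| second ladder | $2^l(\pm e_{h'}+\kappa e_h)$, $-2P\le l\le P$ | $P^{-12}$ in total |
| start step | $-B^4e_g+He_h+C_{start}$ | $P^{-23}$ |
| internal transitions | see 5.2 and 5.4 | $P^{-23}$ each |
| exit steps | $\Omega e_h-X_f$ and $-\Omega e_h$ | $P^{-24}$ each |

Table 1: The mutation scheme for one block

## 6 The convergence time of the scheme

### 6.1 Preparation

Corrections and probes are drawn from the first iteration on, so we first bound their effect. Their squared length is $(2+o(1))\rho^2$, and their components on $g,h,h'$ are at most $2/W$. Since $\|x\|=O(W)$, they are rejected whenever $\|y\|\le\rho/2$. If accepted, they increase $\|(y,g)\|^2$ by at most $O(1)$. Over $L$ iterations their total relative effect on $\|(y,g)\|$ is thus $o(1)$. The same holds for their effect on $g$, as long as $\|(y,g)\|=O(|g|)$.

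**Theorem 6** *Let $u=(y,g)$, with $g<0$ and $\|u\|=O(|g|)$. Suppose that only corrections, probes and steps of the first ladder are accepted. With probability $1-o(1)$ we have $\|u\|\le\delta$ after $O(P^9)$ draws from the ladder, and $g<0$ until then. The same holds for $u=(h',h)$ and the second ladder, provided $\|y\|\le\delta$.*

**Proof:** Suppose $g<0$ and $\|u\|\ge\delta$. Put $t=\|y\|_\infty+\kappa|g|$, so that $t\ge\kappa\|u\|/m$. The ladder contains a step with $2^l\in(t/2,t]$ which opposes the largest coordinate of $y$. This step has
$$\Delta=-2\cdot2^lt+4^l(1+\kappa^2)\le-t^2/3.$$
Call it good. A draw from the ladder is good with probability at least $1/(8mP)$.

Divide the draws into epochs of length $P^2$. With probability $1-e^{-\Omega(P)}$ an epoch contains at least $P/(16m)$ good draws. An accepted ladder step has length at most $2\|u\|$, so it changes $g$ by at most $2\kappa\|u\|$. If $\|u\|=O(|g|)$ at the start of an epoch, then $g$ changes during the epoch by a factor $1+o(1)$.

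While $\|u\|\ge\frac32|g|$, a good draw multiplies $\|u\|^2$ by at most $1-1/(6m)$. Hence the epoch ends with $g<0$ and $\|u\|\le2|g|$, and the argument can be repeated.

In any case a good draw multiplies $\|u\|^2$ by at most $1-\kappa^2/(3m^2)$. So $O(P/\kappa^2)=O(P^7)$ epochs suffice. With high probability they take fewer than $L$ iterations, which justifies neglecting corrections and probes. The proof for the second ladder is the same. ∎

Once $\|u\|\le\delta$, further ladder steps preserve this bound.

**Theorem 7** *For every $\eta'>0$ there is a $\beta$ with the following property. With probability at least $1-\eta'-o(1)$ the start step is accepted within $\mathrm{poly}(N)$ iterations, at a point $We_g+\zeta$ with $\|\zeta\|_\infty\le\delta$.*

**Proof:** There are four stages. The tick has probability $O(1/J)$, so with probability $1-o(1)$ it is not drawn in any of them.

*Signs.* Consider the sign steps alone, without the cut-off at $\beta U$. An accepted step takes a positive coordinate $x_i$ to a uniform point of $(-x_i,x_i)$. A negative coordinate is never changed. So $g$ and $h$ almost surely become negative after finitely many draws. This process does not depend on the scale $U$.

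Choose $\beta$ so small that, with probability at least $1-\eta'$, both coordinates are below $-2\beta U$ after a number of iterations which is at most $1/\beta$, and no draw until then has $s<\beta U$. In this time the rarer rows of Table 1 are drawn with probability $o(1)$. Corrections and probes move $g$ and $h$ by $o(U)$, which changes the outcome with probability $o(1)$.

We may therefore assume $g,h\le-\beta U=-40W$. From now on a sign step would need $g\ge20W$ or $h\ge20W$. This will never occur.

*Charging the store.* By Theorem 6, the first ladder achieves $\|(y,g)\|\le\delta$ in $O(P^{10})$ iterations. By (1), the pump is accepted exactly if
$$-h\ge10g+5.05\,W .$$
The reset is accepted exactly if $g\ge1.5W$. The first ladder is rejected whenever $\|y\|_\infty\le\kappa g$.

Thus one pump takes $g$ to $W$, with an error of at most $\delta$. If a second pump is accepted, $g$ goes to $2W$. The reset then takes it to $-W$, and the ladder restores $\|(y,g)\|\le\delta$. Each pump raises $h$ by $W/10$.

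The second pump needs $-h\ge15W$. Hence $-h\ge14W$ throughout, and the pump from $g\approx0$ is always accepted. After $O(1)$ repetitions the pump is rejected at $g\approx W$. Then
$$|g-W|\le\delta,\qquad \|y\|\le\delta,\qquad h\le-14W .$$

This description requires that no pump is drawn during a reset or a run of the ladder, and that no step of a later row is drawn at all. Both hold with probability $1-o(1)$. Indeed the runs take $O(P^{10})$ iterations, the pump has probability $P^{-11}$, and the later rows have total probability $O(P^{-12})$.

*Clearing $h$ and $h'$.* The second ladder achieves $\|(h',h)\|\le\delta$ in $O(P^{21})$ iterations. It only raises $h$, so the pump remains rejected. The later rows have total probability $O(P^{-22})$ and are not drawn, with probability $1-o(1)$.

*Start.* Now the nominal control is $0$, so all transitions are rejected. With probability $1-o(1)$ the start step is drawn before any exit step. It has $\Delta=-H^2+O(\rho^2)<0$. ∎

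**The preparation steps stay silent**

Assume (7). The ladders are rejected, since $\|y\|_\infty\le\kappa g$ and $|h'|\le\kappa h$. The sign steps, the reset and the pump are rejected by the conditions found above. The start step now has $\Delta\ge H^2-O(\rho^2)>0$.

The second exit step needs $h\ge\Omega/2$ and is rejected. For the first exit step $z=\Omega e_h-X_f$ we have
$$\Delta(X,z)=-1+2\langle X-X_f,z\rangle .$$
Outside the state *halt*, the control contributes $\|C-C_{halt}\|^2\ge B^{20}$. The other coordinates contribute at least $-O(B^{19})$. So this step is rejected until the program halts.

Hence only transitions are accepted while the program runs. They preserve (7), because fewer than $B^2$ of them are powered.

### 6.2 Refinement

**Theorem 8** *There is a controller for which, with probability $1-o(1)$, the program halts within $O(L^2/\ln^2L)$ iterations and $\|\zeta\|_\infty\le\delta4^{-L}$. The constant is absolute.*

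**Proof:** The controller works in rounds of precision $j=1,\dots,J$, which we call windows. We show that window $j$ turns $\|\zeta\|_\infty\le\sigma_j$ into $\|\zeta\|_\infty\le\sigma_{j+1}$.

Write $\zeta=\sigma_j(\xi+d)$. Here $\sigma_j\xi$ is the deviation at the start of the window, and $\sigma_jd$ is the sum of the fine parts accepted since then. The controller knows $d$, but not $\xi$.

*Measuring.* Let $w=w_{j,i}$. Since $\|w\|_1\le3\rho$, we have $|\langle\xi,w\rangle|\le3\rho$. To compare $\langle\xi,w\rangle$ with a dyadic number $t\in[-3\rho,3\rho]$, the controller does three things.

First it loads $F(j',i',p_1,p_2,s')=(j'-j)^2+s'^2$. By (8), this excludes all corrections and all probes of other windows.

Next it sets
$$\theta=-w_\theta-\frac{t+\langle d,w\rangle}{4\rho}.$$
Only probes have been accepted in this window so far. So $|\langle d,w\rangle|\le4\rho L^2/W$ and $|\theta|\le1$.

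Finally it chooses $a$ so that $\Delta(X,w)=0$. This is a linear equation in $a$, with coefficient 2 or 4. Its other terms add up to $O(B^4)$ and are dyadic numbers computable from the memory. The work stacks are empty in the state *wait*, so their capacity does not enter.

Expanding (1) for the whole probe now gives
$$\Delta=2\sigma_j\big(\langle\xi,w\rangle-t\big)+O\big(\sigma_j^2L^{O(1)}\big). \tag{9}$$
The sign of $\Delta$ is that of $\langle\xi,w\rangle-t$, unless this difference is at most $2^{-2b}$ in absolute value.

The controller repeats this setting for $\lceil\ln^2L\rceil$ cycles, each time with the current $d$ and $X$. An acceptable probe competes with at most $m$ other probes and the tick, all equally likely. It is therefore missed in all these cycles with probability $L^{-\omega(1)}$. A union bound shows that, with probability $1-o(1)$, no such miss occurs in the whole run.

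Bisection with $O(b)$ comparisons now determines every $\langle\xi,w_{j,i}\rangle$, $0\le i\le m$, up to $O(2^{-2b})$. We have
$$w_{j,i}-w_{j,0}=\omega_ie_i+l_ie_{input},$$
where $l_i$ is the known difference of the two input words. The numbers $|l_i|$ lie between two positive constants. The equation for the input coordinate gives that entry of $\xi$, and the other equations then give the rest. The controller obtains an estimate $\hat\xi$ with
$$\|\hat\xi-\xi\|_\infty=O(W2^{-2b})\le2^{-b}/4 .$$

*Correcting.* Let $\tau_i$ be the integer nearest to $-2^b(\hat\xi_i+d_i)$. Then $|\tau_i|\le2^bL^{O(1)}\le R^N/2$. For each coordinate $i$ in turn, the controller plays the strategy of Theorem 4 with target $\tau_i$.

To name the segment (5) and the sign $s$, it sets $a=\theta=0$ and loads
$$F=(2p_1-2kl-k-1)^2-k^2+2k^2\big[(p_2-r_1p_1-r_0)^2+(j'-j)^2+(i'-i)^2+(s'-s)^2\big].$$
This polynomial is negative at the corrections $(j,i,p,s)$ with $p\in\ell$. It is positive at all other corrections and at all probes. After a tick the same request is repeated.

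By (8), the accepted correction has a uniformly random $p\in\ell$, exactly as in the game. The game thus adds $\sigma_{j+1}\tau_i$ to $\zeta_i$, and afterwards $|\zeta_i|\le\frac34\sigma_{j+1}$. At the end of the last window, $\|\zeta\|_\infty\le\sigma_{J+1}\le\delta4^{-L}$.

Each sample needed by the strategy is approximated with $N$ fair bits. The total error in variation distance is at most $L^2\,\mathrm{poly}(N)2^{-N}=o(1)$.

*Time.* A round of the game spends a geometric number of iterations in the state *wait*, with mean $8NmJ/|\ell|$. By Theorem 4, one game has a total waiting time with conditional mean $O(N^2J)$. Its conditional second moment is at most $\mathrm{poly}(N)J^2$.

There are $mJ$ games. Their centered waiting times are martingale differences, with total variance at most $\mathrm{poly}(N)J^3=o(J^4)$. By Chebyshev's inequality, with probability $1-o(1)$ the sum of the waiting times is
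$$O(N^2J^2)=O\Big(\frac{L^2}{\ln^2R}\Big)=O\Big(\frac{L^2}{\ln^2L}\Big). \tag{10}$$

The measurements take $O(Jb\ln^2L)$ cycles, each with mean waiting time $O(J)$. Their expected total is $O(L^2\ln^2L/b)$.

The games contain $O(N^2J)$ ticks in expectation. So the expected number of cycles is $J\,\mathrm{poly}(N)$. The internal transitions of one cycle take at most $P^{24}$ iterations in expectation, which gives $L\,\mathrm{poly}(N)$ in total.

The last two totals are $o(L^2/\ln^2L)$. Markov's inequality completes the proof. ∎

### 6.3 The scheme in n dimensions

**Proof of Theorem 1(b):** In the state *halt* the first exit step has $\Delta=-1+o(1)$. It is the only nonzero step which can be accepted, and it leads to $\Omega e_h+\zeta$.

At this point the first ladder is rejected, because its steps are longer than $2\|\zeta\|$. The second ladder is rejected, because $|h'|\le\kappa h$. All transitions are rejected, because the nominal control is $0$. By (1), so are the sign steps, the reset, the pump, the start step and the first exit step.

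The second exit step is accepted and leads to $x=\zeta$. The two exit steps together take $2P^{24}$ iterations in expectation.

By Theorems 7 and 8, a block therefore reaches $\|x\|_\infty\le4^{-L}$ within $O(L^2/\ln^2L)$ iterations, with probability at least $1-\eta'-o(1)$. This also holds in the original units, since $U\ge1$. The constant is absolute, because $\beta$ affects only terms of lower order. The time is well below the horizon $L^2/2$ assumed in 5.1.

Now split the $n$ variables into $\lfloor n/34\rfloor$ blocks of sizes between 34 and 67, and take $\eta'=\eta/(2n)$. Let $\mu$ choose a block uniformly and apply the scheme of that block. By (1), acceptance depends only on the chosen block, and the norm of a block never increases.

After $C_0nL^2/\ln^2L$ iterations every block has been chosen often enough, with probability $1-o(1)$. A union bound over the blocks shows that, with probability at least $1-\eta$,
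$$\|x\|\le\sqrt n\,4^{-L}\le\epsilon$$
for all sufficiently small $\epsilon$. ∎

## 7 Conclusion

The order $nL^2$ of the BGA mutation model is not the limit for fixed schemes. On the sphere function with a uniformly random start, the optimal order is $nL^2/\ln^2L$, for $n\ge34$ and sufficiently small $\epsilon$.

The faster scheme relies on the exact form of the sphere function, on exact arithmetic and on an extremely small $\epsilon$. Its guarantee concerns the probability of success from a random start. We have not bounded its expected time or its time from the worst starting point. For practical purposes the lower bound is the more useful half. It shows that no fixed scheme can improve on $nL^2$ by more than a factor of order $\ln^2L$.

We have not tried to minimize the number 34. For smaller $n$, the results here leave the optimal order between $L^2/\ln^2L$ and $L^2$.
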